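# Optimal Recovery of Curve-based Sleeve Functions from Noisy Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve-based sleeve function applies an unknown increasing profile to the squared distance from an unknown arc in $\mathbb R^d$. Beinert approximated such functions from exact values and gradients, under the hypothesis that the computed projections onto the arc are accurate. We remove this hypothesis and the gradients, admit Gaussian noise of any level $\sigma\ge0$, and determine the order of the query complexity. For arcs and profiles of class $C^s$, $s\ge2$, the uniform error $\varepsilon$ requires, and is achieved with, a number of queries of order
$$d\,\varepsilon^{-1/s}+\sigma^2d\,\bigl(d+\log\tfrac1\varepsilon\bigr)\,\varepsilon^{-2-1/s}+\sigma^2d^2\log d .$$
The bounds agree up to constants independent of $d$, $\sigma$, and $\varepsilon$. The derivative of the profile may vanish.

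**Keywords.** Sleeve functions, noisy information, adaptive sampling, minimax complexity.

**AMS subject classification.** 41A25, 41A63, 62G08, 65D15.

## 1 Introduction

Smoothness alone does not make the uniform approximation of multivariate functions tractable [15]. One therefore looks for structural assumptions under which few function values suffice. The classical example is the ridge function $x\mapsto g(Ax)$. Its recovery from point queries has been studied by Cohen et al. [5] and by Fornasier, Schnass & Vybíral [8]. Mayer, Ullrich & Vybíral [12] showed that, on the ball, tractability depends on a non-degeneracy condition for $g$.

Keiper [9] introduced *sleeve functions* $g(\operatorname{dist}(x,\mathcal A)^2)$ and recovered them for linear subspaces $\mathcal A$. Beinert [3] treated well-separated $C^2$-arcs $\gamma\subset B_{1/2}$ with strictly increasing $C^2$-profiles. His method walks along the arc by alternating extrapolation and projection. His main theorem [3, Thm 6.3] bounds the uniform error by the sum of a polygonal error and a linear spline error. The accuracy $\varepsilon$ then takes of order $\varepsilon^{-1/2}$ exact values and gradients. The theorem assumes that the error of the computed projections is small, and it does not address optimality. Noisy queries and higher-order methods are proposed as further work in [3, §8].

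Related problems have been studied with other kinds of information. Cloninger & Klock [4] approximate distance-based functions by neural networks. Aamari & Knop [1] reconstruct a manifold from statistical queries to a distribution on it. Wu & Maggioni [19] learn functions of the projection onto an unknown manifold from random samples. These results do not give the query complexity of sleeve functions.

**Our Contribution.** We fix an integer $s\ge2$, numbers $\rho\in(0,\frac12]$, $L,M\ge1$, $\delta\in(0,\frac14]$, and a non-decreasing function $\omega$ on $(0,1]$ with $0<\omega(t)\le t$.

**Definition 1.1 (Sleeve Class).** For $d\ge2$, the class $\mathcal S_d$ consists of the functions $f(x)=g(\operatorname{dist}(x,\gamma)^2)$ with the following properties.

- The Jordan $C^s$-arc $\gamma\colon[0,\ell]\to B_{1/2}\subset\mathbb R^d$ is parameterized by arclength and is $\rho$-separated in the sense of Section 3. Moreover, $\rho\le\ell\le L$ and $|\gamma^{(j)}|\le M$ for $3\le j\le s$.
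- The profile $g$ is continuous on $[0,\infty)$. On $[0,1]$, it is of class $C^s$ with $|g^{(j)}|\le M$ for $1\le j\le s$, and $g(b)-g(a)\ge\omega(b-a)$ for $a<b$.

Every function covered by [3, Thm 6.3] lies in such a class with $s=2$. Indeed, $\rho$ may be decreased, and every strictly increasing continuous profile has a modulus $\omega$.

A query at $x\in B_{3/2}$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Algorithms know $\sigma$ and the fixed parameters, and they may be adaptive and randomized. Let $n(\varepsilon,d,\sigma)$ be the least number of queries with which some algorithm achieves $\sup_{B_{1/2}}|f-\tilde f|\le\varepsilon$ with probability at least $1-\delta$ for every $f\in\mathcal S_d$. Put
$$n_*(\varepsilon,d,\sigma):=d\,\varepsilon^{-1/s}+\sigma^2d\,\bigl(d+\log\tfrac1\varepsilon\bigr)\,\varepsilon^{-2-1/s}+\sigma^2d^2\log d .$$
We obtain the following results.

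- An explicit algorithm recovers $\gamma$, $g$, and $f$ from $O(n_*)$ queries (Theorem 6.4). For $s=2$ and $\sigma=0$, it reaches Beinert's accuracy from $O(d\varepsilon^{-1/2})$ function values, without a hypothesis on projections.
- Every algorithm needs $\Omega(n_*)$ queries (Theorem 7.3). No logarithmic or dimensional gap remains at any noise level.
- The modulus $\omega$ affects only the constants. The order is thus the same for flat profiles such as $g(t)=t^2$, which caused numerical instabilities in [3, §7]. Without a common modulus, noise brings back the curse of dimensionality (Remark 7.4).

Unlike Beinert's method, ours is randomized, and its constants are not optimized.

**Roadmap.** Section 2 fixes conventions, and Section 3 analyses difference quotients. In Section 4, we find a first curve point and its tangent. Section 5 turns approximate curve points into approximations of the arc and the profile. These are refined to the final accuracy in Section 6. The lower bounds are proved in Section 7.

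## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed centred ball, $e_i$ for the coordinate vectors, $\Gamma$ for the image of $\gamma$, and $d_{\mathrm H}$ for the Hausdorff distance. We put $F(x):=\operatorname{dist}(x,\gamma)^2$. A *constant* depends only on $s,\rho,L,M,\omega,\delta$ and on constants chosen earlier. The constants $c,C>0$ may change from line to line.

To *measure* a function value *with deviation* $\nu$ means to average $\max\{1,\lceil\sigma^2/\nu^2\rceil\}$ queries. The error is centred Gaussian with variance at most $\nu^2$. Linear combinations of values are measured termwise.

A procedure is *reliable* if its failure probability can be made smaller than any prescribed constant. It is *cheap* if, in addition, it uses at most $C(d+\sigma^2d^2)$ queries. A constant number of cheap procedures is again cheap. Each procedure uses fresh randomness and is analysed conditionally on the success of its predecessors. It is aborted if it would exceed its budget or query outside $B_{3/2}$.

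We use three elementary facts.

**(S) Steep points.** By the mean value theorem, every interval of length $\eta$ in $[0,1]$ contains a point with $\dot g\ge\omega(\eta)$. Moreover, $\dot g$ is $M$-Lipschitz.

**(I) Interpolation.** Let $y$ be a vector-valued $C^s$-function on an interval of length $O(h)$ with $y^{(s)}=O(1)$. Let $Q$ be a polynomial of degree less than $s$ with $Q-y=O(h^s)$ at $s$ nodes that are at least $h/5$ apart. Then $Q-y=O(h^s)$ and $Q'-y'=O(h^{s-1})$ on the interval. To see this, subtract a Taylor polynomial of $y$ and use the Lagrange basis.

**(R) Random directions.** If $z$ is uniform on the unit sphere of a $D$-dimensional subspace $H$ and $|v|\le1$, then
$$\mathbb E\langle z,v\rangle^{2k}\le(2k-1)!!\,D^{-k}.\tag{2.1}$$
For $H=\mathbb R^d$ and $|v|=1$, the Paley–Zygmund inequality gives
$$\mathbb P\bigl(|\langle z,v\rangle|\ge1/(2\sqrt d)\bigr)\ge3/16.\tag{2.2}$$
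Let $\Pi$ project onto the span of a uniformly random orthonormal $k$-frame in $H$. For a unit vector $v\in H$, the beta variable $|\Pi v|^2$ has mean $k/D$ and variance at most $2k/D^2$. By polarization, $v\in H$ and $v'\in\mathbb R^d$ satisfy
$$\mathbb E\langle\Pi v,v'\rangle=\tfrac kD\langle v,v'\rangle,\qquad\operatorname{Var}\langle\Pi v,v'\rangle\le\tfrac{8k}{D^2}|v|^2|v'|^2.\tag{2.3}$$

## 3 Difference Quotients near Well-Separated Curves

The normal cone $N(t)$ is $\dot\gamma(t)^\perp$ for $0<t<\ell$. At the ends, it is $\{v:\langle v,\dot\gamma(0)\rangle\le0\}$ and $\{v:\langle v,\dot\gamma(\ell)\rangle\ge0\}$. If $\gamma(t)$ is nearest to $x$, then $x-\gamma(t)\in N(t)$.

Following [3], the arc is *$\rho$-separated* if, for all unit vectors $v\in N(t)$, the open ball of radius $\rho$ around $\gamma(t)+\rho v$ misses $\Gamma$. Equivalently,
$$2\rho\,\langle v,y-\gamma(t)\rangle\le|v|\,|y-\gamma(t)|^2\qquad(v\in N(t),\ y\in\Gamma).\tag{3.1}$$
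This is Federer's reach condition [6]. The next two lemmas are variants of standard consequences.

**Lemma 3.1 (Tangential Defect).** Let $q=\gamma(t)$, $\tau=\dot\gamma(t)$, $x-q\in N(t)$, and $|x-q|,|z|\le\rho/4$. Then
$$0\le|x+z-q|^2-F(x+z)\le2\langle z,\tau\rangle^2 .$$
Every curve point nearest to $x+z$ lies within $4|\langle z,\tau\rangle|$ of $q$.

*Proof.* Write $x+z-q=v+a\tau$ with $a=\langle z,\tau\rangle$. Then $v\in N(t)$ and $|v|\le\rho/2$. For $y\in\Gamma$, inequality (3.1) yields
$$|x+z-y|^2-|x+z-q|^2\ge\tfrac12|y-q|^2-2|a|\,|y-q|.$$
The right-hand side is at least $-2a^2$, and it is positive if $|y-q|>4|a|$. ∎

On the tube $U:=\{x:\operatorname{dist}(x,\gamma)\le\rho/4\}$, the projection $P$ onto $\Gamma$ is therefore single-valued and $4$-Lipschitz. For pairs more than $\rho/4$ apart, the Lipschitz bound follows from the triangle inequality. The lemma also shows that $f$ is differentiable on $U$, and that
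$$G(x):=\tfrac12\nabla f(x)=\dot g(F(x))\,(x-P(x))$$
is $6M$-Lipschitz there.

**Lemma 3.2 (Foot Points).** We have $|\ddot\gamma|\le1/\rho$. If $|\gamma(t)-\gamma(t')|\le\rho$, then $|t-t'|\le2|\gamma(t)-\gamma(t')|$. If $|x-\gamma(t)|\le\rho/100$, then
$$P(x)=\gamma\bigl([\,t+\vartheta\,\langle x-\gamma(t),\dot\gamma(t)\rangle\,]\bigr)\quad\text{for some }\vartheta\in[0.9,1.1],\tag{3.2}$$
where $[\cdot]$ denotes clipping to $[0,\ell]$.

*Proof.* The curvature bound follows from (3.1) by Taylor expansion.

Put $\varphi(u)=|\gamma(t')-\gamma(u)|$, and suppose $0<\varphi(u)\le\rho$. By (3.1), the component of $\gamma(t')-\gamma(u)$ orthogonal to $\dot\gamma(u)$ has norm at most $\varphi(u)/2$, so $|\dot\varphi(u)|\ge\frac12$. Again by (3.1), $\gamma(t')-\gamma(u)\notin N(u)$. Starting at $t$ and moving in the direction in which $\varphi$ decreases, we thus cannot reach an end before $\varphi$ vanishes. Since $\gamma$ is injective, the second claim follows.

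Now let $P(x)=\gamma(t')$. The second claim gives $|t'-t|\le\rho/25$, so $|x-\gamma(u)|\le\rho/20$ between $t$ and $t'$. There, $\chi(u)=\langle x-\gamma(u),\dot\gamma(u)\rangle$ has derivative in $[-1.05,-0.95]$. Hence $\chi(t')=\chi(t)-(t'-t)/\vartheta$ with $\vartheta\in[0.9,1.1]$. The condition $x-\gamma(t')\in N(t')$ now gives (3.2). ∎

For $x\in\mathbb R^d$, let $q$ be the nearest curve point with the smallest parameter. For $\zeta>0$ and a unit vector $z$, put
$$\Delta(x,z):=\frac{f(x+\zeta z)-f(x-\zeta z)}{4\zeta},\qquad\Phi(x,z):=|x+\zeta z-q|^2-F(x+\zeta z)\ge0 .$$

**Lemma 3.3 (Difference Quotient).** Let $|x-q|+\zeta\le1$ and $\lambda:=\dot g(F(x)+\zeta^2)$. Then $\Delta(x,z)=\lambda\langle x-q,z\rangle+R$ with
$$|R|\le M\zeta\langle x-q,z\rangle^2+\tfrac M{4\zeta}\bigl(\Phi(x,z)+\Phi(x,-z)\bigr).$$
If $x\in U$, $\zeta\le\rho/4$, and $z$ is distributed as in (2.1), then $\mathbb ER^2\le12M^2\zeta^2/D^2$.

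*Proof.* We have $F(x\pm\zeta z)=A\pm b-\Phi(x,\pm z)$ with $A=F(x)+\zeta^2$ and $b=2\zeta\langle x-q,z\rangle$. The first bound follows from $|\dot g|\le M$ and $|g(A+b)-g(A-b)-2b\dot g(A)|\le Mb^2$. In $U$, Lemma 3.1 gives $\Phi(x,\pm z)\le2\zeta^2\langle z,\tau\rangle^2$, and (2.1) applies. ∎

To estimate $G$, draw a uniformly random orthonormal basis $z_1,\dots,z_d$. Measure each $\Delta(x,z_i)$ with deviation $\zeta/\sqrt d$, call the results $Y_i$, and set $\hat G:=\sum_iY_iz_i$. For constant $\zeta$, this costs $O(d+\sigma^2d^2)$ queries. The measurement noise is isotropic. So, for $x\in U$, $\zeta\le\rho/4$, and every fixed unit vector $v$,
$$\mathbb E|\hat G-\lambda(x-q)|^2\le13M^2\zeta^2,\qquad\mathbb E\langle\hat G-\lambda(x-q),v\rangle^2\le13M^2\zeta^2/d.\tag{3.3}$$
Since $|\lambda(x-q)-G(x)|\le M\zeta^2$, we can compute $G$ cheaply on $U$ to any constant accuracy.

## 4 Localization of the Underlying Curve

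All accuracies in this section are constants. The difficulty is to lose no factor depending on $d$.

**Lemma 4.1 (Coarse Projection).** Let $\eta\le\rho/8$ be a constant and $\mu:=\omega(\eta^2)/2$. Given $x$ with $\operatorname{dist}(x,\gamma)\le\rho/8$, one can cheaply find

1. a point $x'$ with $|x'-x|\le\eta$ and $|G(x')|\ge\mu$;
2. a point $y$ with $|y-P(x)|\le7\eta$.

*Proof.* The plane $\operatorname{span}\{e_1,e_2\}$ contains a unit vector $v$ orthogonal to the tangent at $P(x)$ with $\langle v,x-P(x)\rangle\ge0$. By Lemma 3.1, $F(x+\eta v)\ge F(x)+\eta^2$, so $f(x+\eta v)-f(x)\ge2\mu$. Thus $|G|\ge2\mu$ somewhere on the two-dimensional disc of radius $\eta$ around $x$ parallel to this plane. A net of constant size in the disc contains a point with $|G|\ge3\mu/2$. Estimate $G$ on the net within $\mu/4$, and let $x'$ have the largest estimated norm. This proves (1).

Choose a constant $\kappa\le\eta$ with $4M\kappa^2\le\mu/2$, and compute a unit vector $v$ within $\kappa$ of $G(x')/|G(x')|$. Determine $f$ within $\mu/8$ at the points $y_t=x'-tv$ with $t\in\kappa\mathbb Z\cap[0,\rho/4]$. Select the smallest $t$ whose measured value exceeds the least measured value by at most $\mu$.

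Let $t_*=\operatorname{dist}(x',\gamma)$. For $t\le t_*$, the point $y_t$ is within $\kappa$ of the point of the segment from $x'$ to $P(x')$ that has distance $t_*-t$ from $\Gamma$. The last grid point $t\le t_*$ therefore has $f(y_t)\le g(0)+\mu/2$ and qualifies. Hence the selected $t$ satisfies $t\le t_*$ and $f(y_t)<g(0)+2\mu$. It follows that $\operatorname{dist}(y_t,\gamma)<\eta$, that $t_*-t\le2\eta$, and that $|y_t-P(x')|\le3\eta$. Finally, $|P(x')-P(x)|\le4\eta$. ∎

Outside $U$, the function $f$ may have kinks. We control them by convexity and a random perturbation.

**Lemma 4.2 (First Point).** One can cheaply find $x$ with $\operatorname{dist}(x,\gamma)\le\rho/8$.

*Proof.* Put $\omega_0=\omega(\rho^2/64)$, and fix a constant $\kappa$ with $M\kappa^2\le\omega_0/2$. It suffices to produce a list of constant length in $B_{1/2}$ containing a point within $\kappa$ of $\Gamma$. We then determine all values within $\omega_0/8$ and take the least. We put $0$ on the list, and may therefore assume $\operatorname{dist}(0,\gamma)>\kappa$.

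The function $\phi(x):=|x|^2-F(x)=\max_{y\in\Gamma}(2\langle x,y\rangle-|y|^2)$ is convex. It satisfies $|\phi(x+z)-\phi(x)|\le2W(z)$, where
$$W(z):=\max_{y\in\Gamma}|\langle z,y\rangle|\le|\langle z,\gamma(0)\rangle|+\int_0^\ell|\langle z,\dot\gamma(t)\rangle|\,dt.\tag{4.1}$$

*A steep level.* Let $k=\lceil256(L+1)^2\rceil$. If $d\ge k$, then $\sum_{i\le k}W(e_i)\le(L+1)\sqrt k$. Some $i\le k$ thus has $W(e_i)\le1/16$ and $F(e_i/4)-F(0)\ge1/32$. If $d<k$, a curve point nearest to $0$ has a coordinate $b$, say the $i$th, with $b^2\ge\kappa^2/k$. Then $F(be_i/2)\le F(0)-3b^2/4$.

In both cases, $F$ covers an interval of constant length on one of the segments $[-e_i/4,e_i/4]$ with $i\le\min\{d,k\}$. On $B_{1/2}$, the function $\dot g\circ F$ is $2M$-Lipschitz. By (S), a grid of constant size on these segments contains a point $x_0$ with $\dot g(F(x_0))\ge3\mu$ for a constant $\mu$. We perform the next steps for all grid points and analyse them for $x_0$.

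*The defect.* Let $Z$ be standard Gaussian in $\mathbb R^d$, $a=\mathbb E|Z|$, and $x=x_0+\beta Z/a$. For a small constant $\beta$, the event
$$\mathcal E=\bigl\{|x-x_0|\le\min\{1/8,\mu/(2M)\}\bigr\}$$
holds reliably. If it fails, we skip this grid point.

Let $z=Z'/|Z'|$ with an independent copy $Z'$ of $Z$. We have
$$\Phi:=\Phi(x,z)=\phi(x+\zeta z)-\phi(x)-2\zeta\langle z,q\rangle\le4\zeta W(z).$$
By (2.1), (4.1), and Minkowski's inequality, $\mathbb EW(z)\le(L+1)/\sqrt d$ and $\mathbb E\Phi^4\le C\zeta^4/d^2$. Since $\mathbb E[Z'/a\mid z]=z$, Jensen's inequality gives
$$\mathbb E\Phi\le\mathbb E\phi\bigl(x_0+\sqrt{\beta^2+\zeta^2}\,Z/a\bigr)-\mathbb E\phi(x_0+\beta Z/a)\le\frac{\zeta^2}\beta\,\mathbb EW(z)\le\frac{C\zeta^2}{\sqrt d}.$$
Hölder's inequality now yields $\mathbb E\Phi^2\le(\mathbb E\Phi)^{2/3}(\mathbb E\Phi^4)^{1/3}\le C\zeta^{8/3}/d$, with $C$ independent of $\zeta$.

*The list.* Let $\zeta\le1/8$ and $M\zeta^2\le\mu$. On $\mathcal E$, Lemma 3.3 applies with $\lambda\ge\mu$, and the estimator $\hat G$ at $x$ satisfies
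$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\hat G-\lambda(x-q)|^2\bigr]\le C\zeta^{2/3}.$$
For a small constant $\zeta$, we thus reliably have $|\hat G-\lambda(x-q)|\le\kappa\mu/2$. A grid of mesh $\kappa/(2M)$ in $[0,1/\mu]$ contains $t$ with $|1-t\lambda|\le\kappa/2$, and then $|x-t\hat G-q|\le\kappa$. Add the points $x-t\hat G$ for all grid values $t$ to the list, after projecting them onto $B_{1/2}$. This projection does not increase their distances to $q$. ∎

If a point lies beyond an end of the arc, nearby values may carry no information about the tangent. We therefore move it inwards.

**Lemma 4.3 (Inner Point).** Let $\eta\le\rho/100$ be a constant. One can cheaply find a list of constant length whose members all lie within $\eta$ of one curve point, and of which at least one projects to an inner point of the arc.

*Proof.* Put $\eta'=\eta/4$. Lemmas 4.2 and 4.1 provide $x$ with $\operatorname{dist}(x,\gamma)\le\eta'$ and $|G(x)|\ge\mu$ for a constant $\mu$. The list consists of $x$ and of the points
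$$p=x-2\eta'\hat G/|\hat G|+\eta'z$$
for constantly many independent uniform unit vectors $z$. All of them lie within $\eta$ of $q=P(x)$.

Suppose that $q$ is an end point, say $\gamma(0)$. Let $\tau=\dot\gamma(0)$ and $w=\lambda(x-q)$. By (3.3), a small constant $\zeta$ reliably ensures
$$|w|\ge\mu/2,\qquad|\hat G-w|\le\mu/4,\qquad|\langle\hat G-w,\tau\rangle|\le\mu/(32\sqrt d).$$
Then $\mu/4\le|\hat G|\le2\lambda\eta'$. Since $\langle x-q,\tau\rangle\le0$, we obtain
$$\langle p-q,\tau\rangle=\Bigl(1-\frac{2\eta'\lambda}{|\hat G|}\Bigr)\langle x-q,\tau\rangle-\frac{2\eta'\langle\hat G-w,\tau\rangle}{|\hat G|}+\eta'\langle z,\tau\rangle\ge\eta'\Bigl(\langle z,\tau\rangle-\frac1{4\sqrt d}\Bigr).$$
By (2.2), this is positive with probability at least $3/32$ for each $z$. In that case, $P(p)$ is an inner point by (3.2). ∎

A random direction has correlation about $d^{-1/2}$ with the tangent. We double this correlation repeatedly. For a straight line, this is the warm-start problem of bandit phase retrieval, and the idea of using the current correlation to amplify later measurements is taken from Lattimore & Hao [10], see also [16]. Here we must also cope with curvature, end points, an inexact base point, and the unknown profile.

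**Proposition 4.4 (First Tangent).** With $O(d+\sigma^2d^2\log d)$ queries, one can reliably find $x$ with $\operatorname{dist}(x,\gamma)\le\rho/8$ and a unit vector within $1/100$ of a unit tangent at $P(x)$.

*Proof.* Let $r_0=10^{-4}\rho$. By (S), a grid of constant size in $[r_0/2,r_0]$ contains $r$ with $\dot g(r^2)\ge2\mu$ for a constant $\mu\le1$. Put
$$b=\frac{\mu}{12M},\qquad\Lambda=4\sqrt{k_0},\qquad\eta=\min\{r_0,1/\Lambda\},\qquad D=d-1.$$
The large integer constant $k_0\ge16/b^2$ and then the small constant $\zeta\le\eta$ are fixed below. We run the following procedure for every grid value $r$ and every member $p$ of the list in Lemma 4.3. We analyse a pair for which $\dot g(r^2)\ge2\mu$ and $q=P(p)=\gamma(t)$ is inner. Then $q-p$ is orthogonal to $\tau=\dot\gamma(t)$.

*Step 1: The signal.* Let $u$ be a unit vector, and orient $\gamma$ so that $a:=\langle u,\tau\rangle\ge0$. Write $q_\pm=P(p\pm ru)=\gamma(t_\pm)$. By (3.2), both $t_+-t$ and $t-t_-$ lie in $[0,1.1ra]$. Since $\ell\ge\rho$, at least one of them is at least $0.9ra$. Moreover, $\langle\dot\gamma,\tau\rangle\ge0.9$ on $[t_-,t_+]$, so
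$$\langle q_+-q_-,\tau\rangle\ge0.8\,ra.\tag{4.2}$$

Suppose in addition that $|\langle u,q-p\rangle|\le a\le b$. By Lemma 3.1, the numbers $\lambda_\pm=\dot g(F(p\pm ru)+\zeta^2)$ satisfy
$$\lambda_\pm\ge2\mu-M(\eta^2+\zeta^2+2ra+2r^2a^2)\ge\mu,\qquad|\lambda_+-\lambda_-|\le6Mra.$$
Consequently, the vector
$$V=\lambda_+(q_+-q)+\lambda_-(q-q_-)+(\lambda_+-\lambda_-)(q-p)$$
satisfies $|V|\le3Mra$ and $\langle V,\tau\rangle\ge0.8\mu ra$. Its projection $w$ onto $u^\perp$ therefore obeys
$$\langle w,\tau\rangle\ge0.8\mu ra-3Mra^2\ge\mu ra/4\ge b|w|.\tag{4.3}$$
For a uniform unit vector $z\in u^\perp$, Lemma 3.3 gives
$$\Delta(p-ru,z)-\Delta(p+ru,z)=\langle w,z\rangle+R,\qquad\mathbb ER^2\le48M^2\zeta^2/D^2.\tag{4.4}$$

*Step 2: Doubling.* Put $a_j=2^{j-1}/\sqrt d$. We construct unit vectors $u_j$ with
$$|\langle u_j,q-p\rangle|\le a_j\le|\langle u_j,\tau\rangle|\le\Lambda a_j.\tag{4.5}$$
By (2.1) and (2.2), a uniform $u_0$ satisfies (4.5) with probability at least $3/16-8/\Lambda^2$.

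As long as $\Lambda a_j\le b$, let
$$k=4^{j+1}k_0=\Lambda^2a_j^2d\le D,\qquad\nu=\frac{b\mu ra_j}{128\sqrt D}.$$
Draw a random orthonormal frame $z_1,\dots,z_k$ in $u_j^\perp$, and let $\Pi$ project onto its span. Measure the left-hand side of (4.4) for $u=u_j$ and $z=z_i$ with deviation $\nu$, obtaining $Y_i$. Put $\hat w=\sum_iY_iz_i$ and $u_{j+1}=\hat w/|\hat w|$.

Assume (4.5), so that Step 1 applies. By (2.3), (4.3), and Chebyshev's inequality, except with probability $C/k$,
$$|\Pi v|\le\sqrt{2k/D}\,|v|\quad\text{for }v\in\{\tau,\,q-p,\,w\},\qquad|\langle\Pi w,\tau\rangle|\ge\frac{bk}{2D}|w|.$$
The vector of measurement errors has norm at most $2\nu\sqrt k$ except with probability $1/k$. By Markov's inequality, the same holds for the vector of remainders in (4.4) except with probability $C\zeta^24^{-j}$. These constants $C$ do not depend on $k_0$ or $\zeta$. Outside the exceptional events,
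$$|\hat w-\Pi w|\le4\nu\sqrt k\le\tfrac b8\sqrt{k/D}\,|w|.$$
Since $\hat w=\Pi\hat w$, we get $|\hat w|\le2\sqrt{k/D}\,|w|$ and $|\langle\hat w,\tau\rangle|\ge bk|w|/(4D)$. Therefore
$$a_{j+1}\le\tfrac b8\sqrt{k/D}\le|\langle u_{j+1},\tau\rangle|\le|\Pi\tau|\le\Lambda a_{j+1}.$$
Likewise, $|\langle u_{j+1},q-p\rangle|\le\eta\Lambda a_{j+1}\le a_{j+1}$. This is (4.5) for $j+1$.

The failure probabilities of all doubling steps sum to at most $C(k_0^{-1}+\zeta^2)$. We choose $k_0$ and $\zeta$ so that (4.5) holds throughout with probability at least $1/8$. The final vector $u$ then satisfies $|\langle u,\tau\rangle|>b/\Lambda$. Step $j$ costs $O(4^j+\sigma^2d^2)$ queries, and $4^j\le d$. A run thus costs $O(d+\sigma^2d^2\log d)$.

*Step 3: A chord.* Repeat each run constantly often, and collect the points $p\pm ru$ for the final vectors $u$. By (4.2), two of them reliably have projections at least $c_0=0.4r_0b/\Lambda$ apart. Compute all projections within $10^{-4}c_0$ by Lemma 4.1, and choose the farthest pair.

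Its exact projections are at least $c_0/2$ apart, so the computed unit chord is within $10^{-3}$ of the exact one. All collected points lie within $2r_0$ of one curve point. By Lemma 3.2, the parameters of their projections differ by at most $16r_0$. The exact unit chord is hence within $32r_0/\rho=0.0032$ of a unit tangent at either of its ends. Return the computed unit chord and one of the two collected points. ∎

## 5 Approximation by Polynomial Chains

In this section, $h$ is smaller than a suitable constant. The constants $C_1,C_2$ and those implied by $O(\cdot)$ depend only on $s,\rho,L,M$.

**Definition 5.1 (Chain).** Points $p_0,\dots,p_m$ form an *$h$-chain* if, for one orientation of $\gamma$, there are $0=t_0<\dots<t_m=\ell$ with $|p_i-\gamma(t_i)|\le h^s$ and with all *gaps* $t_{i+1}-t_i$ in $[h/4,4h]$.

A first chain is obtained by Beinert's extrapolation and projection [3, Alg 5.3], run at a constant step size.

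**Lemma 5.2 (Initial Chain).** Let $h$ be a sufficiently small constant. From the output of Proposition 4.4, one can cheaply compute an $h$-chain with gaps in $[h/3,3h]$.

*Proof.* Suppose that we know a point $p$ and a unit vector $e$ with $|p-\gamma(t)|\le h^s$ and $|e-\dot\gamma(t)|\le1/50$. Lemma 4.1 provides the first such $p$. Using it again, compute $p'$ within $h^s$ of $P(p+he)=\gamma(t')$. By (3.2), $t'=\min\{\ell,t+h'\}$ with $h'\in[0.8h,1.2h]$. Moreover,
$$p'-p=(t'-t)\dot\gamma(t')+O(h^2).$$
If $|p'-p|\ge h/2$, then $t'-t\ge0.4h$, and the unit vector along $p'-p$ is within $1/100$ of $\dot\gamma(t')$. We continue with $p'$ and this vector. Otherwise $t'-t\le0.6h$, which forces $t'=\ell$, and we stop.

The walk ends after constantly many steps, and its last direction $e$ is within $1/50$ of $\dot\gamma(\ell)$. Walk back from $p'$ in direction $-e$, record all points, and delete the last but one. The resulting gaps lie in $[0.4h,1.8h]$. ∎

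**Lemma 5.3 (Curve Approximation).** From an $h$-chain, one can compute polynomial arcs $Q_i\colon[0,1]\to\mathbb R^d$ from $p_i$ to $p_{i+1}$ whose union $\tilde\Gamma$ satisfies $d_{\mathrm H}(\Gamma,\tilde\Gamma)\le C_1h^s$. If $P(Q_i(u))=\gamma(t)$, then
$$|t-(1-u)t_i-ut_{i+1}|\le C_1h^2,\qquad\Bigl|\frac{Q_i'(u)}{|Q_i'(u)|}-\dot\gamma(t)\Bigr|\le C_1h^{s-1}.$$

*Proof.* Extend $\gamma$ beyond its ends by its Taylor polynomials of degree $s$. Let $e$ be the unit vector along $p_{i+1}-p_i$. On $[t_i-5sh,t_i+5sh]$, we have $\dot\gamma=e+O(h)$. Thus $\xi(t)=\langle\gamma(t),e\rangle$ has derivative $1+O(h)$ there. By the chain rule, the derivatives of $y=\gamma\circ\xi^{-1}$ up to order $s$ are $O(1)$.

Choose $s$ consecutive indices $j$ including $i$ and $i+1$. The nodes $\xi_j=\langle p_j,e\rangle=\xi(t_j)+O(h^s)$ are at least $h/5$ apart, and $p_j=y(\xi_j)+O(h^s)$. Let $Q$ be the polynomial of degree less than $s$ with $Q(\xi_j)=p_j$. By (I), $Q-y=O(h^s)$ and $Q'-y'=O(h^{s-1})$.

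Put $Q_i(u)=Q((1-u)\xi_i+u\xi_{i+1})$ and $T(u)=\xi^{-1}((1-u)\xi_i+u\xi_{i+1})$. Then $Q_i(u)=\gamma(T(u))+O(h^s)$. The map $T$ increases from $t_i+O(h^s)$ to $t_{i+1}+O(h^s)$, which gives the Hausdorff bound. Further, $T(u)=(1-u)t_i+ut_{i+1}+O(h^2)$, and (3.2) gives $t=T(u)+O(h^s)$. Since $y'$ is a positive multiple of $\dot\gamma$ with norm $1+O(h)$, the remaining bounds follow. ∎

As in [3, §6], we sample the profile on a ray leaving an extreme point of the curve.

**Lemma 5.4 (Profile Approximation).** Given an $h$-chain, $Ch^{-1}(1+\sigma^2h^{-2s}\log\frac1h)$ queries yield a piecewise polynomial $\tilde g$ such that, with probability at least $1-\delta/4$,
$$|g-\tilde g|\le C_2h^s\quad\text{and}\quad|\dot g-\tilde g'|\le C_2h\qquad\text{on }[0,1].$$
At the knots, derivatives are taken one-sided.

*Proof.* Let $K=\lfloor C_1^{-1/s}/h\rfloor\ge s$, and let $y\in\tilde\Gamma$ have the largest first coordinate. For $0\le i<K$, the point $x_i=y+\sqrt{i/K}\,e_1$ has distance exactly $\sqrt{i/K}$ from $\tilde\Gamma$. Hence $\operatorname{dist}(x_i,\gamma)\le\sqrt{1-1/K}+K^{-s}\le1$ and $|f(x_i)-g(i/K)|\le2MK^{-s}$.

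Measure each $f(x_i)$ with deviation $K^{-s}/\sqrt{2\log(8K/\delta)}$. With probability at least $1-\delta/4$, all measurement errors are at most $K^{-s}$. On each interval $[i/K,(i+1)/K]$, interpolate the data at $s$ consecutive nodes including $i/K$, and apply (I). ∎

## 6 Identification from Noisy Queries

Close to the curve, $f$ is almost constant, so a displacement $w$ changes it only by $O(|w|^2)$. At a fixed distance from the curve, the change is linear in $w$. A tangent error $\alpha$ enters there only quadratically, even after summing over all normal directions.

Suppose that we know numbers $0<\alpha\le r\le\kappa\le\rho/8$ and $\hat\lambda>0$ with
$$|\dot g/\hat\lambda-1|\le2\kappa\quad\text{on }J:=[r^2-\alpha^2,\,r^2+\alpha^2].\tag{6.1}$$

**Algorithm 6.1 (Fine Projection).**
INPUT: a point $p$, a unit vector $e$, and $\delta'\in(0,\frac12]$.

1. Choose an orthonormal basis $v_1,\dots,v_{d-1}$ of $e^\perp$.
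2. With deviation $\kappa\alpha^2/\bigl(\sqrt{d+1}+\sqrt{2\log(1/\delta')}\bigr)$, measure independently
$$A_i=\frac{f(p+rv_i)-f(p-rv_i)}{4r\hat\lambda},\qquad A_\pm=\frac{2f(p\pm re)-f(p+rv_1)-f(p-rv_1)}{4r\hat\lambda}.$$
3. With the measured values, form $\hat w=\sum_iA_iv_i+(\max\{A_+,0\}-\max\{A_-,0\})\,e$.

OUTPUT: $p-\hat w$.

**Proposition 6.2 (Projection Error).** Let $\operatorname{dist}(p,\gamma)\le\alpha^2$, and let $|e-\tau|\le\alpha$ for a unit tangent $\tau$ at $P(p)$. With probability at least $1-\delta'$, the output is within $20\kappa\alpha^2$ of $P(p)$. If $r$ and $\hat\lambda$ are bounded below by constants, the cost is
$$O\bigl(d+\sigma^2d\,(d+\log(1/\delta'))\,\alpha^{-4}\bigr).$$

*Proof.* Put $w=p-P(p)$, orient $\gamma$ along $\tau$, and ignore the noise at first. Lemma 3.1 gives
$$F(p\pm rv_i)=r^2+|w|^2\pm2r\langle w,v_i\rangle-\Phi_i^\pm,\qquad0\le\Phi_i^\pm\le2r^2\langle v_i,\tau\rangle^2,$$
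and $\sum_i\langle v_i,\tau\rangle^2\le\alpha^2$. These values of $F$ lie in $J$, and so do $|w\pm re|^2$. By (6.1),
$$A_i=(1+\epsilon_i)\bigl(\langle w,v_i\rangle+\beta_i\bigr),\qquad|\epsilon_i|\le2\kappa,\qquad\sum_i|\beta_i|\le r\alpha^2/2 .$$
Thus $\sum_iA_iv_i$ is within $3\kappa\alpha^2$ of the component of $w$ in $e^\perp$.

Define $A_\pm^*$ by replacing $f(p\pm re)$ in $A_\pm$ with $g(|w\pm re|^2)$. Monotonicity gives $A_\pm\le A_\pm^*$. The numerator of $A_\pm^*$ is a sum of two increments of $g$. The corresponding increments of the argument have modulus at most $5r\alpha^2$, and their sum is $\pm4r\langle w,e\rangle+\Phi_1^++\Phi_1^-$. Using (6.1) and $|\langle w,e-\tau\rangle|\le\kappa\alpha^2$, we obtain
$$|A_\pm^*\mp\langle w,\tau\rangle|\le7\kappa\alpha^2 .$$
If $\langle w,\tau\rangle\le0$, it follows that $\max\{A_+,0\}\le7\kappa\alpha^2$. If $\langle w,\tau\rangle>0$, then $P(p)=\gamma(\ell)$ and $w+re\in N(\ell)$, so Lemma 3.1 gives $A_+=A_+^*$. In both cases, $\max\{A_+,0\}$ is within $7\kappa\alpha^2$ of $\max\{\langle w,\tau\rangle,0\}$. The symmetric statement holds for $A_-$. The coefficient of $e$ is therefore within $15\kappa\alpha^2$ of $\langle w,e\rangle$, and $|\hat w-w|\le18\kappa\alpha^2$.

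By Gaussian concentration, the vector of the $d+1$ measurement errors has norm at most $\kappa\alpha^2$ with probability at least $1-\delta'$. It then changes $\hat w$ by at most $\sqrt2\kappa\alpha^2$. The cost follows from the prescribed deviation. ∎

An $h$-chain supplies $2m+1$ inputs for Algorithm 6.1, which we call its *predictors*. They are the points
$$Q_0(0),\ Q_0(\tfrac12),\ Q_1(0),\ \dots,\ Q_{m-1}(\tfrac12),\ Q_{m-1}(1),$$
each with the unit tangent $e$ of its polynomial arc. The first point is shifted by $-2h^se$ and the last by $2h^se$. For small $h$, formula (3.2) shows that the two shifted points project exactly to the end points. Since $s-1\ge s/2$, Lemma 5.3 shows that all predictors satisfy the distance and tangent hypotheses of Proposition 6.2 with
$$\alpha=C_3h^{s/2},$$
where $C_3$ depends only on $s,\rho,L,M$.

We now fix $\kappa\le\rho/8$ with $20\kappa C_3^2\le2^{-s}$, then $\mu=\omega(3\kappa^2/4)$, and finally a sufficiently small constant $h_0$.

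**Algorithm 6.3 (Noisy Sleeve Function Approximation).**
INPUT: $\varepsilon\in(0,\frac12]$.

1. Compute an $h_0$-chain by Proposition 4.4 and Lemma 5.2, with failure probability at most $\delta/4$. Set $h=h_0$.
2. Compute $\tilde g$ by Lemma 5.4. Choose $r\in[\kappa/2,\kappa]$ with $\hat\lambda:=\tilde g'(r^2)\ge\mu/2$.
3. While $(3MC_1+C_2)h^s>\varepsilon$, apply Algorithm 6.1 with $\alpha=C_3h^{s/2}$ and $\delta'=h^2$ to all predictors, take the outputs as the new chain, and halve $h$.
4. Compute $\tilde\Gamma$ and $\tilde g$ from the final chain by Lemmas 5.3 and 5.4.

OUTPUT: $\tilde f(x)=\tilde g\bigl(\min\{1,\operatorname{dist}(x,\tilde\Gamma)^2\}\bigr)$.

**Theorem 6.4 (Approximation Error).** Let $d\ge2$, $\sigma\ge0$, $\varepsilon\in(0,\frac12]$, and $f\in\mathcal S_d$. Algorithm 6.3 uses at most $Cn_*(\varepsilon,d,\sigma)$ queries. With probability at least $1-\delta$,
$$d_{\mathrm H}(\Gamma,\tilde\Gamma)\le\varepsilon,\qquad\sup_{[0,1]}|g-\tilde g|\le\varepsilon,\qquad\sup_{B_{1/2}}|f-\tilde f|\le\varepsilon .$$

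*Proof.* Besides the smallness conditions above, we require
$$C_3h_0\le\kappa/2,\qquad C_2h_0+MC_3^2h_0^2\le\kappa\mu,\qquad8C_1h_0\le\tfrac1{12},\qquad18Lh_0\le\delta/4 .$$
By (S) and Lemma 5.4, the radius in Step 2 exists. At every level, $\alpha\le r$ and $|\dot g-\hat\lambda|\le\kappa\mu\le2\kappa\hat\lambda$ on $J$, so (6.1) holds.

Consider a pass of Step 3 that starts from an $h$-chain. By Proposition 6.2, the new points are within $20\kappa C_3^2h^s\le(h/2)^s$ of the exact projections of the predictors. By Lemma 5.3, each new gap differs from half an old gap by at most $2C_1h^2$. The ratio of gap to mesh size thus changes by at most $4C_1h$ in this pass, and by at most $8C_1h_0\le1/12$ in total. It starts in $[1/3,3]$ and hence stays in $[1/4,4]$. Every pass therefore produces an $h/2$-chain.

A pass makes at most $9L/h$ calls to Algorithm 6.1. The failure probabilities in Step 3 sum to at most $\sum_h9Lh\le\delta/4$. Each of the other three steps also fails with probability at most $\delta/4$.

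On success, Lemmas 5.3 and 5.4 give the first two bounds. For $x\in B_{1/2}$, we have $F(x)\le1$ and $|F(x)-\operatorname{dist}(x,\tilde\Gamma)^2|\le3C_1h^s$. Therefore $|f(x)-\tilde f(x)|\le(3MC_1+C_2)h^s\le\varepsilon$.

Steps 1 and 2 cost $O(d+\sigma^2d^2\log d)$ queries. A pass at level $h$ costs
$$O\Bigl(h^{-1}\bigl(d+\sigma^2d\,(d+\log\tfrac1h)\,h^{-2s}\bigr)\Bigr),$$
and this expression also bounds the cost of Step 4. It grows at least geometrically from level to level. Since the final level satisfies $h\ge c\varepsilon^{1/s}$, the total is $O(n_*)$. ∎

## 7 Lower Bounds

Consider an algorithm with $n$ queries that has error at most $\varepsilon$ with probability at least $3/4$ on $\mathcal S_d$. We assume that $\varepsilon$ is below a small constant and use the known profile $g(t)=t$.

For each family $(f_\theta)$ below, we turn the output into an estimate $\hat\theta$. It is the first member of a countable dense subset of the parameter set with $\sup_{B_{1/2}}|f_{\hat\theta}-\tilde f|\le2\varepsilon$, or a fixed member if there is none. On success, $\sup_{B_{1/2}}|f_{\hat\theta}-f_\theta|\le3\varepsilon$.

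For $\sigma>0$, the chain rule for the laws $\mathbb P_\theta$ of the transcript gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac1{2\sigma^2}\,\mathbb E_\theta\sum_{k\le n}\bigl(f_\theta(x_k)-f_{\theta'}(x_k)\bigr)^2.\tag{7.1}$$
The next proof uses Assouad's method [18, Ch 2]. Its logarithmic part is in the spirit of the lower bounds for noisy decision trees in [7].

**Proposition 7.1 (Cost of Accuracy).** We have
$$n\ge c\,d\,\varepsilon^{-1/s}\qquad\text{and}\qquad n\ge c\,\sigma^2d\,\bigl(d+\log\tfrac1\varepsilon\bigr)\,\varepsilon^{-2-1/s}.$$

*Proof.* Put $D=d-1$, $E=24\varepsilon$, and $m=\lfloor c_1\varepsilon^{-1/s}\rfloor$. Divide $[-\frac14,\frac14]$ into $m$ equal intervals $I_j$ with midpoints $\bar t_j$. Let $b_j$ be rescaled copies of one smooth bump, with values in $[0,1]$, support in the interior of $I_j$, and $b_j(\bar t_j)=1$. For $\theta_1,\dots,\theta_m$ in the unit ball of $\mathbb R^D$, let $f_\theta$ be the squared distance to the graph of $y=E\sum_jb_j\theta_j$.

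For small $c_1$, the derivatives of $y$ of orders $0,\dots,s$ are bounded by an arbitrarily small constant $\kappa\le1/4$. The graph then lies in $B_{1/2}$ and has length in $[\frac12,1]$. Its arclength derivatives of orders $2,\dots,s$ are $O(\kappa)$. For $v$ in the normal cone at $(t,y(t))$, Taylor's formula gives
$$\bigl\langle v,(t'-t,\,y(t')-y(t))\bigr\rangle\le\kappa|v|(t'-t)^2/2,$$
which implies (3.1). Hence $f_\theta\in\mathcal S_d$.

For $x=(t,w)\in B_{3/2}$, the function $t'\mapsto|x-(t',y(t'))|^2$ is strictly convex. Its derivative equals $2(t'-t)$ at the ends and midpoints of all $I_j$. If $I_j$ is the interval nearest to $t$, we therefore have
$$f_\theta(x)=\min_{t'\in I_j}\Bigl((t-t')^2+|w|^2-2Eb_j(t')\langle w,\theta_j\rangle+E^2b_j(t')^2|\theta_j|^2\Bigr).\tag{7.2}$$
We then say that the query belongs to cell $j$. Likewise, $f_\theta(\bar t_j,w)=|w-E\theta_j|^2$, so
$$f_\theta(\bar t_j,-w)-f_\theta(\bar t_j,w)=4E\langle w,\theta_j\rangle.$$
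Taking $|w|=1/4$, we see that success implies $\max_j|\hat\theta_j-\theta_j|\le6\varepsilon/E=1/4$.

*(a) Exact queries.* Let the $\theta_j$ be independent uniform unit vectors. By (7.2), we only help the algorithm if a query in cell $j$ returns $\langle w,\theta_j\rangle$ exactly. Let $\Pi_j$ project onto the span of the vectors $w$ used in this cell. By induction over the queries, the $\theta_j$ remain independent given the transcript, and $\theta_j-\Pi_j\theta_j$ is uniform on a centred sphere in $\ker\Pi_j$.

A query made while $\operatorname{rank}\Pi_j<D/2$ increases $|\Pi_j\theta_j|^2$ by at most $2/D$ in expectation. At most $2n/D$ cells reach rank $D/2$ or more, and each of them contributes at most $1$ afterwards. Thus $\mathbb E\sum_j|\Pi_j\theta_j|^2\le4n/D$. Since the $\hat\theta_j$ are unit vectors,
$$\Bigl(\frac34\cdot\frac{31}{32}-\frac14\Bigr)m\le\mathbb E\sum_j\langle\hat\theta_j,\theta_j\rangle=\mathbb E\sum_j\langle\hat\theta_j,\Pi_j\theta_j\rangle\le\sqrt{\frac{4mn}D}.$$
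Hence $n\ge mD/25$ for every $\sigma\ge0$. From now on, let $\sigma>0$.

*(b) The factor $d^2$.* Let the $\theta_j$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. By (7.2), flipping the $i$th sign of $\theta_j$ changes $f_\theta(t,w)$ by at most $4E|w_i|/\sqrt D$ in cell $j$, and not at all elsewhere. By (7.1), the average divergence over all $\theta$ and all single flips is
$$\overline{\mathrm{KL}}\le\frac{18nE^2}{\sigma^2mD^2}.$$
On success, at most a fraction $1/64$ of the signs of $\hat\theta$ is wrong. The expected fraction is thus at most $17/64$. By Pinsker's and Jensen's inequalities, it is at least $\frac12\bigl(1-(\overline{\mathrm{KL}}/2)^{1/2}\bigr)$. Therefore $n\ge c\sigma^2mD^2/E^2$.

*(c) The logarithm.* In view of (b), we may assume $D\le\log m$, and hence $DE^2\le1$. Let $\pi$ be the product prior under which $\theta_j=0$ with probability $1/2$, and $\theta_j=e_i$ with probability $1/(2D)$ for each $i\le D$. Success now means $\hat\theta=\theta$.

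If $\theta_j=0$, let $\theta^{ji}$ arise from $\theta$ by setting $\theta_j=e_i$. Give each such triple $(\theta,j,i)$ the weight
$$\frac{2\pi(\theta)}{mD}=\frac{2\pi(\theta^{ji})}m.$$
These weights sum to $1$. Triples with the same $\theta^{ji}$ have different $\theta$, so the weighted mean of $\mathbb P_{\theta^{ji}}(\hat\theta=\theta)$ is at most $2/m$. The data processing inequality gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{ji}})\ge\tfrac34\log\frac1{\mathbb P_{\theta^{ji}}(\hat\theta=\theta)}-\log2 .$$
By Jensen's inequality, the weighted mean divergence is at least $\frac34\log\frac m2-\log2\ge\frac12\log m$.

On the other hand, (7.2) gives, for every $\theta$ and every query $x=(t,w)$,
$$\sum_{j:\,\theta_j=0}\ \sum_i\bigl(f_\theta(x)-f_{\theta^{ji}}(x)\bigr)^2\le\sum_i(2E|w_i|+E^2)^2\le20E^2.$$
By (7.1), the weighted mean divergence is at most $20nE^2/(\sigma^2mD)$. Thus $n\ge c\sigma^2mD\log m/E^2$. Inserting $m$ and $E$ in (a)–(c) completes the proof. ∎

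The last term of $n_*$ is already needed for straight segments. Recursive information bounds for similar direction-finding problems appear in Simchowitz, El Alaoui & Recht [17] and in Rajaraman et al. [16]. We combine this idea with the bound of mutual information by Fisher information due to Efroimovich and to Aras et al. [2]. It rests on the logarithmic Sobolev inequality for the uniform probability measure on the unit sphere of $\mathbb R^d$ [14]: every positive $C^1$-function $p$ satisfies
$$\int p\log p-\Bigl(\int p\Bigr)\log\int p\le\frac1{2(d-1)}\int\frac{|\nabla p|^2}p.\tag{7.3}$$

**Proposition 7.2 (Cost of the First Tangent).** For $d\ge64$, we have $n\ge c\,\sigma^2d^2\log d$.

*Proof.* Let $\sigma>0$, let $\theta$ be a uniform unit vector, and consider the segment $[-\theta/2,\theta/2]$. Then $f_\theta(x)=|x|^2-\psi(\langle x,\theta\rangle)$, where $\psi(a)=a^2$ for $|a|\le\frac12$ and $\psi(a)=|a|-\frac14$ otherwise. On $B_{3/2}$, we have $|\nabla_\theta f_\theta(x)|\le3|\langle x,\theta\rangle|$.

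By fixing its random seed, we may assume that the algorithm is deterministic with average success probability at least $3/4$. Let $\mathcal I_k$ be the mutual information between $\theta$ and the first $k$ answers. Apply (7.3) to their density as a function of $\theta$, and integrate over the answers. The increments of the score are orthogonal martingale differences, so
$$\mathcal I_k\le\frac9{2(d-1)\sigma^2}\sum_{i\le k}\mathbb E\langle x_i,\theta\rangle^2 .$$

For fixed $|u|\le1$, inequality (2.1) gives $\mathbb E\exp(d\langle u,\theta\rangle^2/4)\le\sqrt2$. Let $u\in B_1$ now be a function of the first $k$ answers. We apply the variational inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X$, see [11, Ch 5] or [13, Ch 2], to the joint law and the product of the marginals. This gives
$$\mathbb E\langle u,\theta\rangle^2\le4(1+\mathcal I_k)/d.\tag{7.4}$$
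Since $x_i$ depends only on the first $i-1$ answers, we obtain
$$\mathcal I_k\le\frac{81}{\sigma^2d^2}\sum_{i=0}^{k-1}(1+\mathcal I_i),\qquad\text{and hence}\qquad1+\mathcal I_n\le\exp\frac{81n}{\sigma^2d^2}.$$

On success, $f_\theta(\hat\theta/2)=(1-\langle\hat\theta,\theta\rangle^2)/4\le3\varepsilon\le1/12$. Therefore $\mathbb E\langle\hat\theta,\theta\rangle^2\ge1/2$, and (7.4) gives $1+\mathcal I_n\ge d/8\ge\sqrt d$. The claim follows. ∎

**Theorem 7.3 (Query Complexity).** There are constants $c,C,\varepsilon_0>0$, depending only on $s,\rho,L,M,\omega,\delta$, such that
$$c\,n_*(\varepsilon,d,\sigma)\le n(\varepsilon,d,\sigma)\le C\,n_*(\varepsilon,d,\sigma)$$
for all $d\ge2$, $\sigma\ge0$, and $0<\varepsilon\le\varepsilon_0$.

*Proof.* The upper bound is Theorem 6.4. Propositions 7.1 and 7.2 bound $n$ from below by a constant multiple of each term of $n_*$. For $d<64$, the third term is dominated by the second. ∎

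**Remark 7.4 (Necessity of a Modulus).** Let $\sigma>0$, and replace the condition involving $\omega$ by strict monotonicity. For small $\varepsilon$, at least $3\cdot4^{d-2}-1$ queries are then needed.

To see this, choose a smooth non-decreasing $g_0$ with $g_0(0)=0$, with $g_0=c_0>0$ on $[32^{-2},\infty)$, and with derivatives up to order $s$ bounded by $1/2$. The profiles $g_0(t)+\kappa t$ are admissible for small $\kappa>0$. As $\kappa\to0$, the laws of the transcripts converge in total variation by (7.1). The algorithm thus has error at most $2\varepsilon$ with probability at least $3/4$ for the profile $g_0$.

Take the segments $a+[-\frac14,\frac14]e_1$, where $a$ runs through a maximal $\frac1{16}$-separated subset of $B_{1/4}\cap e_1^\perp$. There are at least $4^{d-1}$ of them. Their sleeve functions differ from the constant $c_0$ only on disjoint open tubes. Fix the seed and the noise, and run the algorithm on this constant. It visits at most $n$ tubes and gives the same output for all other segments. If $4\varepsilon<c_0$, that output is correct for at most one of them. Hence $n+1\ge\frac34\cdot4^{d-1}$.

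## 8 Conclusion

The query complexity of curve-based sleeve functions has three parts. Resolving the arc takes $d$ values on each of about $\varepsilon^{-1/s}$ pieces. Noise adds $\sigma^2d(d+\log\frac1\varepsilon)\varepsilon^{-2}$ queries per piece. Finding the first tangent adds $\sigma^2d^2\log d$ queries once. Since the lower bounds use the identity profile, not knowing the profile costs only a constant factor. For fixed $d$ and $\sigma>0$, the optimal error is of order $(\log n/n)^{s/(2s+1)}$, which is the classical uniform rate of univariate regression. We have not determined the optimal dependence on the separation $\rho$ and the modulus $\omega$.
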